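# Submodular Reinforcement Learning: A Tight Logarithmic Hardness Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular reinforcement learning (SubRL), an agent earns a submodular function of the states it visits. Prajapat et al. (2024) showed that even deterministic instances are hard to approximate within $\log^{1-\gamma}\mathrm{OPT}$. The best later lower bound has order $\log n/\log\log n$, while the best polynomial-time algorithm for such instances has ratio $O(\log \mathrm{OPT})$. We close this gap. If satisfiability of shallow polynomial-size circuits needs exponential time, then no polynomial-time algorithm has ratio $o(\log\mathrm{OPT})$, or $o(\log H)$ for horizon $H$, even for explicit coverage rewards. In terms of the instance size $n$, we obtain hardness $\log n/2^{O(\log^* n)}$. Both bounds exceed the ratio attainable in quasi-polynomial time.

## 1 Introduction

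Many reinforcement learning tasks reward an agent for what its trajectory achieves as a whole. In coverage control or experiment design, a second visit to a region is worth less than the first. Prajapat, Mutný, Zeilinger and Krause (2024) model such tasks by Markov decision processes with submodular rewards. Their main theorem rules out ratio $\log^{1-\gamma}\mathrm{OPT}$ for every $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$.

For deterministic dynamics, both sides have since improved. Chekuri et al. (2026) prove hardness $\Omega(\log n/\log\log n)$ under stronger assumptions. Belgi and Nutov (2026) give a logarithmic approximation in polynomial time. The remaining $\log\log$ factor is out of reach of the existing reductions: they also apply to quasi-polynomial algorithms, and those algorithms do save this factor. We contribute the following.

**First,** we prove a lower bound of $\Omega(\log\mathrm{OPT})$, and of $\Omega(\log H)$, for polynomial time. This is optimal (Section 3). **Second,** we give a reduction that makes a trajectory commit to a witness much longer than the description of a state (Section 4). **Lastly,** we adapt the reduction to obtain a nearly logarithmic bound in the instance size (Section 5).

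## 2 Submodular RL: Preliminaries and Problem Statement

**Submodular MDPs.** A deterministic submodular MDP (SMDP) has finite state and action sets, a start state, deterministic transitions, a horizon $H$ and a monotone submodular function $F$. A trajectory earns $F$ of its set of states. Let $J(\pi)$ be the expected reward of a policy $\pi$, and let $\mathrm{OPT}=\max_\pi J(\pi)$. Our instances are layered, so Markovian and history-dependent policies have the same optimum.

**Coverage rewards.** Each state covers an explicitly listed subset of a universe, and $F$ counts the covered elements. We write $n$ for the size of the whole instance. Logarithms are binary, and $\log^*$ is the iterated logarithm.

**Problem statement.** An algorithm has ratio $\alpha$ if, with probability at least $2/3$, it returns a policy with $J(\pi)\ge\mathrm{OPT}/\alpha$. A polynomial-time algorithm must return a policy that can be executed in polynomial time.

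**Complexity assumption.** Circuits are Boolean with fan-in two.

**Hypothesis 1.** *There are constants $\delta>0$ and $a_0$ such that no randomized algorithm decides, in time $O(2^{\delta N})$, the satisfiability of circuits with $N$ inputs, size at most $N^{a_0}$ and depth at most $\sqrt N$.*

The hypothesis holds if any one of the following problems in $N$ unknowns needs randomized time $2^{\Omega(N)}$:

- CNF-SAT with polynomially many clauses;
- binary syndrome decoding;
- quadratic equations over $\mathbb F_2$.

Assumptions of the first two kinds are used by Belgi (2026) and by Hajiaghayi and Yun (2026), respectively. We do not assume the Exponential Time Hypothesis for 3SAT, which recent algorithms contradict (see Brunner et al., 2026). To our knowledge, those algorithms leave Hypothesis 1 open.

## 3 Submodular RL: Tight Theoretical Limits

**Theorem 1.** *Assume Hypothesis 1. For every $a\ge1$ there is $\varepsilon>0$ such that no randomized $O(n^a)$-time algorithm, given a deterministic SMDP with a coverage reward on $H^2$ elements, distinguishes*
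$$\mathrm{OPT}=H^2\qquad\text{from}\qquad \mathrm{OPT}\le \frac{H^2}{\varepsilon\log H}.$$
*Moreover, no polynomial-time algorithm for SubRL has ratio $o(\log\mathrm{OPT})$ or $o(\log H)$.*

The proof is in Appendix A. For deterministic SMDPs with integer rewards and $F(\emptyset)=0$, at most $\min\{H+1,\mathrm{OPT}\}$ states of an optimal trajectory already attain its value. Theorem 3(i) of Belgi and Nutov (2026) therefore gives ratio $O(\log\min\{H,\mathrm{OPT}\})$ in polynomial time. Thus Theorem 1 is tight for deterministic SMDPs in both parameters.

**Theorem 2.** *Assume Hypothesis 1. There is a constant $C$ such that no polynomial-time algorithm has ratio $O(\log n/2^{C\log^* n})$ on deterministic SMDPs with coverage rewards.*

The instances are layered graphs, so both theorems also hold for submodular orienteering.

Hypothesis 1 is stronger than the assumption of Prajapat et al., and there is a reason for this. Recursive greedy with large arity attains ratio $O(\log H/\log\log H)$ in quasi-polynomial time (Chekuri and Pál, 2005, §3.3). A quasi-polynomial reduction from SAT with the gap of Theorem 1 would therefore itself solve SAT in quasi-polynomial time.

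## 4 General Construction: Games with Random Targets

**Games.** A *game* is a sequence of rounds, each consisting of a question and an answer. Both are bit strings of prescribed lengths. Some complete transcripts are declared *legal*. The *question length* and *answer length* of the game are the total numbers of bits of each kind.

A *strategy* $\sigma$ chooses each answer as a function of the questions so far. We identify $\sigma$ with its set of transcripts, and call it legal if all of them are legal. A *random play* uses uniformly random questions.

**Targets.** A *segment* is a sequence of consecutive rounds. A *target* for a segment of question length $q$ is a random set $T$ of its transcripts that contains each transcript, legal or not, with probability exactly $2^{-q}$. Hence $\mathbb E|T\cap\sigma|=1$ for every strategy. We call $\sigma$ *perfect* if $|T\cap\sigma|=1$ always. We use three constructions of targets:

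- The *trivial* target draws a uniform question sequence and takes all transcripts with these questions. Every strategy is perfect for it.
- A mixture of targets is a target.
- The *concatenation* of targets $T_1,T_2$ on consecutive segments draws $T_1$, and extends each member by its own independent copy of $T_2$.

In all our games, legality can be tested and targets can be sampled in time polynomial in the number of transcripts.

**Lemma 1.** *Consider a game with a target $T$, question length $q$ and answer length $p\ge1$. Let $H=2^q$ and $\rho\ge 12p/H$. In randomized time $2^{O(q+p)}$ we can either report that no legal strategy exists, or build a deterministic SMDP with horizon $H$ and a coverage reward on $H^2$ elements such that:*

1. *if some legal strategy is perfect, then $\mathrm{OPT}=H^2$;*
2. *if $\Pr[T\cap\sigma\ne\emptyset]\le\rho$ for all legal $\sigma$, then $\mathrm{OPT}\le2\rho H^2$ with probability at least $1-2^{-H}$.*

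**Stages.** Fix a circuit $\mathcal C$ as in Hypothesis 1. By padding, $N$ is a sufficiently large power of two. Put
$$\Phi_\sigma(\rho)=\mathbb E\big[1-(1-\rho)^{|T\cap\sigma|}\big].$$
A game with a target is a *$(c,\theta)$-stage* if the following two conditions hold.

- If $\mathcal C$ is satisfiable, some legal strategy is perfect.
- Otherwise, $\Phi_\sigma(\rho)\le(1-c)\rho$ for all legal $\sigma$ and all $\rho\in[\theta,1]$.

**Proposition 1.** *Let $m,\kappa$ be powers of two with $N^{2/3}\le m\le N^{4/5}$ and $2^{20}\le\kappa\le\log^3N$. There is a $(2^{-25},\,2^{20}\kappa^6/m)$-stage with question length between $m$ and $O(m\log\kappa)$, and answer length $O(N/\kappa)$.*

**Approach.** The answers are too short to contain a witness. We encode the witness in $m$ cells. A strategy deposits a cell by answering $\kappa$ alternative questions, of which each transcript sees only one.

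A later lie about the cell makes two transcripts hit the target together, which wastes coverage. This penalty is weak and can control only nearby rounds. We use it to enforce a short linear sketch of the cell. Once that sketch is correct, later lies collide in large groups, and this stronger penalty enforces a sketch over a longer range. Repeating the step leaves a strategy two options: it cheats on a constant fraction of the cells, or it is bound to one witness, which is then checked. Either option loses a constant factor. The proof is in Appendices B and C.

## 5 Hardness in Terms of the Instance Size

In Proposition 1 the answers are much longer than the questions, so $\log n$ is much larger than $\log H$. For Theorem 2 we encode each cell recursively in exponentially shorter cells. There are $O(\log^*N)$ levels, and each costs a constant factor.

**Proposition 2.** *There is an integer constant $C_0$ such that the following holds with $\Lambda=2^{C_0\log^*N}$. For every power of two $\kappa\in[\Lambda,\log^3N]$ there is a $(1/\Lambda,\,\kappa^5/N)$-stage. Its question length is at least $N^{2/3}$, and both its lengths are $O(\Lambda N/\kappa)$.*

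The proof is in Appendix D.

## 6 Related Work

**Submodular RL and orienteering.** Prajapat et al. (2024) derive their lower bound from submodular orienteering, for which Chekuri and Pál (2005) gave a quasi-polynomial logarithmic approximation. Rohwedder and Zenklusen (2026) extend such guarantees to stochastic transitions. For orienteering in polynomial time, their ratio $O(n^\epsilon)$ was improved by Rohwedder (2026). Belgi and Nutov (2026) then reached a logarithmic ratio, building on Hajiaghayi and Yun (2026).

**Hardness.** The $\log^{1-\gamma}$ bound goes back to Halperin and Krauthgamer (2003). Chekuri et al. (2026) obtain $\Omega(\log n/\log\log n)$ from the Projection Games Conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{n^\epsilon})$. Their result also covers quasi-polynomial time, which ours cannot.

**Techniques.** Recursive composition with a critical branching process comes from Halperin and Krauthgamer. Lemma 3(a) is a two-part partition gadget in the style of Feige (1998). Lemma 3(b) rests on linear two-server private information retrieval (Chor et al., 1998). Hajiaghayi and Yun (2026, §2.2) use the same mechanism for directed Steiner tree: a true claim defines a bijection, and a false one collapses its image. Lemma 4 combines the protocol of Goldwasser, Kalai and Rothblum (2015) with the interleaved-code test of Ames et al. (2017).

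Our new ingredient is the hierarchy of audits. In a Steiner tree, a single paid choice can supply a whole consistent family of encodings. A path must either remember that choice or be held to it by the reward.

## 7 Conclusion

Under Hypothesis 1, the optimal polynomial-time ratio for deterministic SubRL is logarithmic in the horizon and, for integer rewards, in the optimum. Quasi-polynomial time is therefore strictly more powerful for this problem. We leave open whether the factor $2^{O(\log^*n)}$ in Theorem 2 is necessary, and whether $\mathrm{FPT}\ne\mathrm W[1]$ suffices for Theorem 1.

## References

- S. Ames, C. Hazay, Y. Ishai, M. Venkitasubramaniam. Ligero: Lightweight sublinear arguments without a trusted setup. CCS, 2017.
- A. Belgi. Superpolylogarithmic hardness of approximation for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515, 2026.
- A. Belgi, Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
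- J. Brunner et al. (MIT Hardness Group). ETH is dead, long live SH. arXiv:2611.02650, 2026.
- C. Chekuri, M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS, 2005.
- C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.
- B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. J. ACM, 1998.
- U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.
- S. Goldwasser, Y. Kalai, G. Rothblum. Delegating computation: Interactive proofs for Muggles. J. ACM, 2015.
- M. Hajiaghayi, C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.
- E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. STOC, 2003.
- M. Prajapat, M. Mutný, M. Zeilinger, A. Krause. Submodular reinforcement learning. ICLR, 2024.
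- L. Rohwedder. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212, 2026.
- L. Rohwedder, R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.
- J. Thaler. Proofs, arguments, and zero-knowledge. Foundations and Trends in Privacy and Security, 2022.

# Appendix

## A Inapproximability Proof

**Proof of Lemma 1.** List the $H$ question sequences lexicographically. Layer $i$ consists of the legal transcripts with the $i$-th sequence. Join transcripts in consecutive layers if their answers agree throughout the rounds of their longest common question prefix. The sequences with a given prefix form an interval of the list. Hence the paths through all layers are exactly the legal strategies.

Add a start state joined to the first layer, and delete all states that lie on no full path. If nothing remains, report this. Otherwise, let an action name the next state, with invalid actions leading to a default successor.

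Sample $H^2$ independent copies of $T$, and let each transcript cover the copies that contain it. A perfect strategy covers all of them. In case 2, Chernoff's bound shows that a fixed legal strategy covers more than $2\rho H^2$ copies with probability at most $e^{-\rho H^2/3}\le e^{-4pH}$. There are at most $2^{pH}$ strategies, so a union bound finishes the proof. ∎

**Composing stages.** Play $(c,\theta_i)$-stages in the order $i=1,\dots,I$ and concatenate their targets. A transcript is legal if all its parts are. If $\mathcal C$ is satisfiable, the perfect strategies combine into a perfect strategy.

Otherwise, let $\rho_i$ be the largest probability with which a legal strategy for stages $i,\dots,I$ hits their target. Take $\rho_i=0$ if there is no such strategy, and $\rho_{I+1}=1$. The continuations after stage $i$ use independent copies. So the hitting probability is at most $\Phi_\sigma(\rho_{i+1})$, where $\sigma$ is the strategy used in stage $i$. As $\Phi_\sigma$ is nondecreasing, $\rho_i\le(1-c)\max\{\rho_{i+1},\theta_i\}$. Therefore
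$$\rho_1\le\max\Big\{(1-c)^I,\ \max_i\,(1-c)^i\theta_i\Big\}.\tag{1}$$
Below, $k_i$ is the least power of two that is at least $i^2$.

**Proof of Theorem 1.** Let $m$ be the largest power of two not exceeding $N^{4/5}$, and let $\kappa\ge2^{20}$ be a constant power of two. Put $c=2^{-25}$ and $I=\lceil c^{-1}\ln m\rceil$. For stage $i$, apply Proposition 1 with parameters $m/k_i$ and $\kappa k_i$. These are admissible for large $N$.

The question length is at least $m$ and at most $\sum_iO((m/k_i)\log(\kappa k_i))=O(m\log\kappa)$. The answer length is $\sum_iO(N/(\kappa k_i))=O(N/\kappa)$. Also $\theta_i=O(\kappa^6i^{14}/m)$, and $(1-c)^ii^{14}$ is bounded. So (1) gives $\rho_1=O(\kappa^6/m)$. All these implied constants are absolute.

Lemma 1 now produces, in time $2^{O(N/\kappa)}$, an SMDP with $\log H=O(m\log\kappa)$. If $\mathcal C$ is satisfiable, then $\mathrm{OPT}=H^2$. Otherwise, either there is no legal strategy, or with high probability
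$$\mathrm{OPT}=O(\kappa^6H^2/m)\le \frac{H^2}{\varepsilon\log H},\qquad \varepsilon=\Omega\Big(\frac1{\kappa^6\log\kappa}\Big).$$
An $O(n^a)$-time distinguisher would decide satisfiability in time $2^{O(aN/\kappa)}$. For $\kappa$ a sufficiently large multiple of $a/\delta$, this contradicts Hypothesis 1.

Now suppose a polynomial-time algorithm has ratio $o(\log\mathrm{OPT})$ or $o(\log H)$. In the satisfiable case its ratio is $\alpha=o(\log H)$. Rewards are at most $H^2$, so a rollout of its policy earns at least $H^2/(2\alpha)$ with probability at least $1/(2\alpha)$. Running the algorithm and $H$ rollouts takes time $O(n^a)$ for a fixed $a$. For the corresponding $\varepsilon$ and large $N$, the reward $H^2/(2\alpha)$ is impossible in the unsatisfiable case. This gives the same contradiction. ∎

**Proof of Theorem 2.** Use $I=\lceil\Lambda\ln N\rceil$ stages from Proposition 2, with $\kappa=\Lambda^2k_i$ in stage $i$. These are admissible for large $N$. Both total lengths are $O(N/\Lambda)=o(N)$.

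We have $\theta_i=O(\Lambda^{10}i^{10}/N)$ and $(1-1/\Lambda)^ii^{10}=O(\Lambda^{10})$. So (1) gives $\rho_1=O(\Lambda^{20}/N)$. Lemma 1 yields instances with $N\le n\le2^{o(N)}$ and gap $\Omega(N/\Lambda^{20})$. For $C=21C_0$ we have $\log n/2^{C\log^*n}\le N/\Lambda^{21}$. A polynomial-time algorithm with the stated ratio would thus decide satisfiability in time $2^{o(N)}$, by rollouts as above. ∎

## B Three Tools

### B.1 Collisions reduce coverage

The *deficit* of $\sigma$ at $\rho\in(0,1]$ is $\Delta=1-\Phi_\sigma(\rho)/\rho$. It is nonnegative and averages over mixtures of targets. By concavity of $\Phi_\sigma$, it is nondecreasing in $\rho$.

Consider a concatenation of targets $T_1,\dots,T_L$ and a strategy $\sigma$. The transcripts of $\sigma$ on the first $j$ segments form the nodes at depth $j$ of a tree. For a node $v$ at depth $j-1$, let $O_v$ be the set of children whose last segment lies in $T_j$. Put $X_v=|O_v|$.

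**Lemma 2.** *Suppose $X_v\le1/\rho$ always. Suppose charges $g(u)\ge0$ and errors $e_j\ge0$ satisfy*
$$\mathbb E[X_v(X_v-1)]+e_j\ \ge\ \operatorname{avg}_{u\text{ child of }v}\,g(u)$$
*for all $j$ and all $v$ at depth $j-1$. If $U$ is the total charge of the non-root nodes on a random play, then*
$$18\Delta\ \ge\ \mathbb E\min\{1,\rho U\}-\rho\sum_je_j .$$

*Proof.* Mark each leaf that lies in the target independently with probability $\rho$. Let $y_v$ be the probability that the process started at $v$ produces a marked leaf. Then $y_v\le\rho$, with equality at the leaves, and $y_{\rm root}=\Phi_\sigma(\rho)$. By independence,
$$y_v=\mathbb E\Big[1-\prod_{u\in O_v}(1-y_u)\Big].$$

Let $\Sigma_k$ be the $k$-th elementary symmetric polynomial in $(y_u)_{u\in O_v}$. Since $\Sigma_1\le1$, we have $\Sigma_3\le\Sigma_2/3$. Bonferroni's inequality bounds the expression in brackets by $\Sigma_1-\frac23\Sigma_2$. Also $\mathbb E\Sigma_1=\operatorname{avg}_uy_u$. Thus
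$$D_v:=\operatorname{avg}_uy_u-y_v\ge\tfrac23\mathbb E\Sigma_2\ge0 .$$

Call $u$ *low* if $y_u<\rho/2$. Let $p_v$ be the fraction of children of $v$ that are low, and let $Z$ count the members of $O_v$ that are not low. Then
$$\Sigma_2\ge\tfrac{\rho^2}8Z(Z-1),\qquad Z(Z-1)\ge X_v(X_v-1)-\tfrac2\rho(X_v-Z),\qquad \mathbb E[X_v-Z]=p_v .$$
Hence
$$D_v\ge\frac{\rho^2}{12}\big(\operatorname{avg}_ug(u)-e_j\big)-\frac\rho6p_v.\tag{2}$$

Along a random play $v_0,\dots,v_L$, the sequence $\rho-y_{v_j}$ is a nonnegative supermartingale starting at $\rho\Delta$. So the probability $P$ of meeting a low node is at most $2\Delta$. By telescoping, $\rho\Delta=\mathbb E\sum_{j<L}D_{v_j}$. Keep only the terms before the first low node and apply (2):
$$\Delta\ge\frac1{12}\Big(\mathbb E[\rho U\,\mathbf 1_{\text{no low node}}]-\rho\sum_je_j\Big)-\frac P6\ge\frac1{12}\Big(\mathbb E\min\{1,\rho U\}-\rho\sum_je_j\Big)-\frac P4 .$$
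Substituting $P\le2\Delta$ proves the lemma. ∎

### B.2 False openings cause collisions

A *cell* $\ell$ is meant to hold a vector in $\mathbb F_2^r$. We use three kinds of rounds.

- **Deposit.** Split vectors into $\kappa$ equal chunks $x^{(1)},\dots,x^{(\kappa)}$. The question is $j\in[\kappa]$ and the answer is one chunk. Given a strategy and a play, the *content* $x_\ell$ consists of the $\kappa$ answers the strategy would give in this round, with the earlier questions as in the play.
- **Sketch.** This round concerns a set of cells and has parameters $d\mid r$ and $t$. Write $[x]$ for $x$ arranged as an $(r/d)\times d$ matrix. The question is $M\in\mathbb F_2^{d\times t}$, and the answer has a matrix $Y_\ell\in\mathbb F_2^{(r/d)\times t}$ for each cell. The sketch of $\ell$ is *correct* if $Y_\ell=[x_\ell]M$.
- **Opening.** In one or two rounds, the questions name a cell $\ell$ and the answers give a claimed value $x'$.

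A strategy is *truthful* if it fixes all contents in advance and answers these rounds accordingly.

**Lemma 3.** *Consider a segment that ends with an opening, and write $X=|T\cap\sigma|$.*

*(a) Suppose every cell that can be opened is deposited earlier in the segment. There is a target, the **deposit probe**, with $X\le2$ and the following property. If the opened value always agrees with the chunk answered in the deposit, then*
$$\mathbb E[X(X-1)]\ge\frac{\mu}{2\kappa},\qquad\mu=\Pr[x'\ne x_\ell].$$

*(b) Suppose every cell that can be opened has a designated earlier sketch round in the segment, with parameters $d,t$. Suppose its content is determined by the questions before that round. There is a target, the **sketch probe**, with $X\le2^t$ and, for all $A\ge0$,*
$$\mathbb E[X(X-1)]\ge A\mu-\frac{(2A+1)^2}{2^t},\qquad\mu=\Pr[Y_\ell\text{ is correct and }x'\ne x_\ell].$$

*Here $\mu$ refers to a random play. Truthful strategies are perfect for both probes.*

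*Proof.* In both cases, draw a uniform question sequence $\mathbf q$ for the segment, and let $\ell$ be the cell it opens. Let $Q$ be the number of question sequences. All further draws are uniform.

(a) Let $j$ be the question of $\mathbf q$ in the deposit of $\ell$. Draw $j'\ne j$, and obtain $\mathbf q'$ by replacing $j$ with $j'$. Draw $\alpha\in\mathbb F_2^{r/\kappa}$ and $z\in\mathbb F_2$. The target consists of:

- the transcripts with questions $\mathbf q$ whose answer $y$ in this deposit satisfies $\alpha\cdot y=z$;
- the transcripts with questions $\mathbf q'$ whose opened value satisfies $\alpha\cdot x'^{(j)}=z+1$.

The sequences $\mathbf q,\mathbf q'$ are distinct and each is uniform. So each transcript is included with probability $2\cdot\frac1{2Q}$. A truthful strategy meets exactly one of the two conditions.

The content $x_\ell$ is the same on $\mathbf q$ and $\mathbf q'$. Suppose $x'\ne x_\ell$ on $\mathbf q'$. These vectors agree in chunk $j'$, and given $\mathbf q'$ the index $j$ is uniform among the others. So they differ in chunk $j$ with probability at least $1/\kappa$. In that case both conditions hold with probability $1/4$. Thus $\Pr[X=2]\ge\mu/(4\kappa)$.

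(b) Let $M_0$ be the question of $\mathbf q$ in the designated sketch round of $\ell$. Draw $\alpha\in\mathbb F_2^{r/d}$, $\beta\in\mathbb F_2^d\setminus\{0\}$ and $z\in\mathbb F_2^t$. For $u\in\mathbb F_2^t$, obtain $\mathbf q_u$ by replacing $M_0$ with $M_0+\beta u^\top$. For every $u$, the target contains the transcripts with questions $\mathbf q_u$ and
$$\alpha^\top Y_\ell+(1+\alpha^\top[x']\beta)\,u^\top=z^\top.\tag{3}$$
Given $\alpha,\beta$, a fixed transcript is included for exactly $2^t$ of the $2^tQ$ pairs $(\mathbf q,z)$, so this is a target. For a truthful strategy, the left side of (3) is $\alpha^\top[x_\ell]M_0+u^\top$, so exactly one $u$ qualifies.

For any strategy, $x_\ell$ is the same on all $\mathbf q_u$. Call $u$ *exposed* if, on $\mathbf q_u$, the sketch of $\ell$ is correct and $\alpha^\top[x'+x_\ell]\beta=1$. For exposed $u$, the left side of (3) is $\alpha^\top[x_\ell]M_0$, which does not depend on $u$.

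Let $f$ be the fraction of exposed $u$. Each $\mathbf q_u$ is uniform and independent of $(\alpha,\beta)$. A nonzero bilinear form equals one at $(\alpha,\beta)$ with probability at least $1/4$. Hence $\mathbb Ef\ge\mu/4$. With probability $2^{-t}$ over $z$, all exposed $u$ satisfy (3). Therefore
$$\mathbb E[X(X-1)]\ge\mathbb E[2^tf^2-f]\ge4A\,\mathbb Ef-\frac{(4A+1)^2}{2^{t+2}},$$
by completing the square. This implies the claim. ∎

Suppose a sketch probe with $2^t=G$ covers an entire game, and $\mu G\ge18$. Apply Lemma 2 with one segment, $\rho=1/G$, $A=\mu G/18$, constant charge $A\mu$ and error $9A^2/G$. This gives
$$\Delta\ge\frac1{18}\Big(\frac{\mu^2}{18}-\frac{\mu^2}{36}\Big)=\frac{\mu^2}{648}.\tag{4}$$

### B.3 Checking a witness by opening one cell

For each power of two $k\ge8$, the greedy Gilbert–Varshamov construction gives, in time $2^{O(k)}$, a linear code $\mathrm{Enc}:\mathbb F_2^{k/8}\to\mathbb F_2^k$ of distance at least $k/4$. We encode matrices column by column. The encodings of distinct matrices then differ in at least $k/4$ rows. Expanding in a basis shows that the distance also persists over extension fields.

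Let $\mathbb F$ be the field with $N$ elements. Let $\hat w:\mathbb F^{\log N}\to\mathbb F$ be the multilinear extension of $w\in\{0,1\}^N$. We use the following standard form of the GKR protocol (Goldwasser et al., 2015; see Thaler, 2022, §4.6, for the multilinear version).

**Fact.** *For $\mathcal C$ as above there is a public-coin protocol exchanging $O(\sqrt N\log N)$ elements of $\mathbb F$. Its verifier runs in time $\mathrm{poly}(N)$, does not read $w$, and either rejects or outputs a pair $(z,v)$. If $\mathcal C(w)=1$, some prover always makes it output a pair with $\hat w(z)=v$. If $\mathcal C(w)=0$, no prover achieves this with probability above $1/2$.*

**Lemma 4.** *Let $m\in[N^{2/3},N^{4/5}]$ be a power of two and let $r=8N/m$. There is a game, the **checker**, with question length $O(m)$ and answer length $O(m\log N)$. Its last round has question $\ell\in[m]$ and answer $x'\in\mathbb F_2^r$, and:*

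1. *if $\mathcal C$ is satisfiable, there are $x_1,\dots,x_m$ and a legal strategy that always answers $x'=x_\ell$;*
2. *otherwise, $\Pr[x'\ne x_\ell]\ge1/64$ for all $x_1,\dots,x_m$ and all legal strategies.*

*Proof.* Arrange $w$ as an $(m/8)\times r$ matrix $W$. Then $\hat w(z)=\alpha^\top W\beta$ for vectors $\alpha,\beta$ over $\mathbb F$ that depend only on $z$. The game has three parts, with the following conditions for legality.

1. Run the protocol. The verifier must output a pair $(z,v)$.
2. Ask $\gamma\in\mathbb F_2^r$. The answer consists of $u_0\in\mathbb F_2^{m/8}$ and $u\in\mathbb F^{m/8}$, with $\alpha^\top u=v$.
3. Ask $\ell$. The answer must satisfy $x'\cdot\gamma=\mathrm{Enc}(u_0)_\ell$ and $x'\cdot\beta=\mathrm{Enc}(u)_\ell$.

The lengths are as stated. For a satisfying $w$, let the $x_\ell$ be the rows of $\mathrm{Enc}(W)$. Follow the honest prover, and answer $u_0=W\gamma$, $u=W\beta$ and $x'=x_\ell$.

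Now let $\mathcal C$ be unsatisfiable, and let $x$ be the matrix with rows $x_\ell$. Call $\gamma$ *good* if $x\gamma$ is within distance $m/32$ of the code. If at most half of all $\gamma$ are good, the first equation in part 3 forces $x'\ne x_\ell$ with probability at least $1/64$.

Otherwise, every $\gamma$ is a sum of two good vectors. So $x\gamma$ is, uniquely, a codeword plus an error $e(\gamma)$ of weight at most $m/16$. The map $e$ is linear, because $e(\gamma)+e(\gamma')+e(\gamma+\gamma')$ is a codeword of weight below $m/4$. Each nonzero row of its matrix contributes $1/2$ to the mean weight of $e(\gamma)$. Hence $x$ differs from some $\mathrm{Enc}(W)$, with $W$ binary, in at most $m/8$ rows.

This $W$ does not satisfy $\mathcal C$. So with probability at least $1/2$ we have $v\ne\alpha^\top W\beta$, and thus $u\ne W\beta$. Then $\mathrm{Enc}(u)$ differs from $x\beta$ in at least $m/4-m/8$ positions. The second equation in part 3 gives $\Pr[x'\ne x_\ell]\ge1/16$. ∎

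## C Proof of Proposition 1

**Parameters.** Write $\kappa=2^b$, $\lambda=\kappa^{-6}$ and $r=8N/m$. Let $S$ be the largest integer with $G:=2^{20S}\le\lambda m$. Then
$$\frac1{\lambda m}\le\frac1G<\frac{2^{20}}{\lambda m}.\tag{5}$$
For large $N$ we have $S>b$ and $16^S\mid m$, and both $\kappa$ and $4^S$ divide $r$.

**The game.** There are $m$ cells of $r$ bits. For $b\le s\le S$, partition them into intervals of $16^s$ cells, called *$s$-blocks*. The segment $R(B)$ of an $s$-block $B$ has three parts.

1. If $s=b$, deposit each cell of $B$. Otherwise, play $R(B')$ for the sixteen $(s-1)$-blocks $B'\subset B$.
2. Play a sketch round for $B$ with $d=4^s$ and $t=20s$. We call it the sketch at scale $s$.
3. *Audit* $B$ by an opening with question $\ell\in B$. For legality, $x'$ must agree with the chunk answered in the deposit of $\ell$, and must satisfy $[x']M=Y_\ell$ for the sketch in part 2.

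The game plays $R(B)$ for all $S$-blocks, followed by the checker. A transcript is legal if its audits and its checker part are legal.

Including the checker, the question length is
$$m\log\kappa+\sum_{s=b}^S\frac m{16^s}(20s4^s+4s)+O(m)=O(m\log\kappa).$$
The answer length is
$$\frac{mr}\kappa+mr\sum_{s=b}^S\Big(\frac{20s}{4^s}+\frac1{16^s}\Big)+O(m\log N)=O(N/\kappa).$$

**The target.** Mix the following two targets with equal probability.

- The *final target* is the sketch probe on the whole game. It uses the sketches at scale $S$ and the checker's opening.
- The *audit target* first draws, independently for each $S$-block, a scale $s\in\{b,\dots,S\}$. Each value $s$ has probability at least $2^{b-s-1}$. For every $s$-block $B$ inside that $S$-block, it places a probe on $R(B)$. This is the deposit probe if $s=b$, and the sketch probe for scale $s-1$ otherwise. Every remaining round gets a trivial target. All these targets are concatenated.

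**Completeness.** Answer truthfully for the vectors from Lemma 4, and follow that lemma's strategy in the checker. This is legal, and it is perfect by Lemma 3.

**Soundness.** Let $\mathcal C$ be unsatisfiable, fix a legal strategy, and put $\rho=1/G$. In a play, call a cell *$s$-faulty* if $s$ is the smallest scale at which its sketch is incorrect. Let $\varphi$ be the expected fraction of cells that are faulty at some scale.

*Case 1: $\varphi\le2^{-7}$.* The contents and the faults are fixed before the checker starts, and the checker opens a uniform cell. By Lemma 4, the final target has $\mu\ge2^{-6}-\varphi\ge2^{-7}$. By (4), its deficit is at least $2^{-24}$.

*Case 2: $\varphi>2^{-7}$.* Fix the scales drawn by the audit target. Let $n(B)$ be the number of $s$-faulty cells in a probed $s$-block $B$. At the end of $R(B)$, charge
$$g=\lambda2^{s-b}\,n(B).$$
Trivial segments have charge and error zero.

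We verify the hypothesis of Lemma 2. Every probe has $X\le G$. Condition on any history before $R(B)$. The audit question is uniform in $B$ and comes after the sketches. If it names an $s$-faulty cell, legality forces $x'\ne x_\ell$. If also $s>b$, the sketch of this cell at scale $s-1$ is correct. So the probe has $\mu\ge\mathbb E\,n(B)/16^s$. The average charge is therefore at most $A\mu$, where
$$A=\lambda2^{s-b}16^s=\kappa^{-7}2^{5s}.$$

If $s=b$, then $A=\kappa^{-2}\le1/(2\kappa)$, and Lemma 3(a) applies with error zero. If $s>b$, then $2A+1\le2^{5s}$, and Lemma 3(b) applies with error
$$2^{10s-20(s-1)}\le2^{10}\kappa^{-10}.$$
There are at most $m$ probes, so (5) gives $\rho\sum_je_j\le2^{30}\kappa^{-4}\le2^{-50}$.

It remains to average over the scales. Fix a play, and let $f$ be its fraction of faulty cells. For an $S$-block whose drawn scale is $s$, let $\xi$ be $2^{s-b}/m$ times its number of $s$-faulty cells. These variables are independent. They lie in $[0,1]$ because $2^{5S}\le m$, and their means sum to at least $f/2$. By (5), $\rho U\ge\sum\xi$. Hence, over the scales,
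$$\mathbb E\min\{1,\rho U\}\ge1-\prod(1-\mathbb E\xi)\ge1-e^{-f/2}\ge f/4 .$$
Averaging over plays and applying Lemma 2, the audit target has deficit at least $(\varphi/4-2^{-50})/18\ge2^{-24}$.

In both cases the mixture has deficit at least $2^{-25}$ at $1/G$, and hence at every larger $\rho$. By (5), $1/G<2^{20}\kappa^6/m$. ∎

## D Proof of Proposition 2

**Parameters.** Let $m$ be the largest power of two not exceeding $N^{4/5}$. We take $C_0$ large enough that $\kappa\ge\Lambda\ge2^{20}$. Define cell lengths $r_S>\dots>r_0$ from the top, starting with $r_S=8N/m$. While $r_s>\kappa^2$, put $t_{s-1}=4\log r_s$, and let $r_{s-1}$ be the least power of two that is at least $\kappa t_{s-1}$. The first length that is at most $\kappa^2$ is $r_0$.

Each step satisfies $r_{s-1}/\kappa\le16\log(r_s/\kappa)$. So $S=O(\log^*N)$, uniformly in $\kappa$. Choose $C_0$ so that also
$$\Lambda\ge648(S+2)\,2^{8S+14}.$$

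**The game.** There are $m$ cells at level $S$. For $s\ge1$, view a vector of length $r_s$ as a matrix with rows of length $r_{s-1}$. A level-$s$ cell has $8r_s/r_{s-1}$ *subcells* at level $s-1$, one for each row of the encoded matrix.

Only level-0 cells are deposited. The content of a higher cell is defined as the vector whose encoding differs from the contents of its subcells in the fewest rows, with ties broken by a fixed rule.

An $s$-block now consists of $r_s$ consecutive level-$s$ cells. There are $L_s=8^{S-s+1}N/r_s^2$ such blocks. Put
$$G=\frac{L_0}{2\kappa},\qquad t_S=\log G .$$
Then $N/\kappa^5\le G\le N$. For large $N$, every level satisfies $t_s\le r_s/\kappa$. Every level also satisfies $2^{t_s}\le G$, because $r_S^4=O(N^{4/5})$.

The segment $R(B)$ of an $s$-block is as follows.

1. If $s=0$, deposit its cells. Otherwise, play the segments of the $(s-1)$-blocks formed by its subcells.
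2. Sketch its cells with $d=r_s$ and $t=t_s$.
3. Ask for a cell $\ell\in B$. The answer $x'$ must match the sketch and, if $s=0$, the deposited chunk.
4. If $s\ge1$, ask for a subcell of $\ell$. The answer must be the corresponding row of $\mathrm{Enc}(x')$. Parts 3 and 4 together form an opening of that subcell.

The game plays all $S$-blocks and then the checker. Parts 2–4 use $O(r_s^2/\kappa)$ bits per block. A deposit uses $\log\kappa+r_0/\kappa\le2r_0/\kappa$ bits. Both lengths are therefore
$$O(8^SN/\kappa+m\log N)=O(\Lambda N/\kappa).$$
The deposits alone have at least $m\ge N^{2/3}$ question bits.

**The target.** Mix $S+2$ targets uniformly. For $0\le s\le S$, target $s$ concatenates probes on all $s$-blocks with trivial targets on the other rounds. It uses deposit probes if $s=0$, and sketch probes for level $s-1$ otherwise. Target $S+1$ is the sketch probe on the whole game, for level $S$ and the checker's opening. Each content is determined before the cell is sketched, as Lemma 3(b) requires.

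**Completeness.** Encode the vectors from Lemma 4 recursively, answer truthfully, and follow that lemma's strategy in the checker. This strategy is legal and perfect.

**Soundness.** Let $\mathcal C$ be unsatisfiable and fix a legal strategy. Let $\varphi_s$ be the expected fraction of level-$s$ cells with an incorrect sketch. Let $\mu_s$ be the quantity $\mu$ of Lemma 3, averaged over the probes of target $s$ and their preceding histories.

Suppose the cell in part 3 has an incorrect sketch. Then $x'\ne x_\ell$. For $s\ge1$, the encoding of $x'$ then differs from the subcell contents in at least $1/8$ of the rows, because $\mathrm{Enc}(x_\ell)$ is a nearest codeword. The opened subcell is uniform among the subcells of $B$, independently of their sketches. Together with Lemma 4, this gives
$$\mu_0\ge\varphi_0,\qquad \mu_s\ge\frac{\varphi_s}8-\varphi_{s-1}\quad(1\le s\le S),\qquad \mu_{S+1}\ge\frac1{64}-\varphi_S .$$
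Let $\mu^*=\max_s\mu_s$. By induction, $\varphi_s\le16^s\mu^*$. Hence $\mu^*\ge2^{-4S-7}\ge2/\kappa$.

Put $\rho=1/G$ and consider a target $s$ that attains $\mu^*$. If $s=S+1$, then (4) gives deficit at least $(\mu^*)^2/648$.

If $s\le S$, let
$$A=\frac G{L_s}=\frac{8^sr_s^2}{2\kappa r_0^2}\in\Big[\frac1{2\kappa},\,r_s^2\Big].$$
Charge $A$ at the end of each $s$-block in which the event defining $\mu$ occurs, and zero elsewhere. Then $\rho U\in[0,1]$ has mean $\mu^*$.

For $s=0$ we have $A=1/(2\kappa)$, so Lemma 3(a) applies with error zero. For $s\ge1$ we have $2^{t_{s-1}}=r_s^4$ and $r_s>\kappa^2$, so Lemma 3(b) gives
$$\rho\sum_je_j=\frac{(2A+1)^2}{A\,r_s^4}\le\frac{4r_s^2+4+2\kappa}{r_s^4}\le\frac1\kappa\le\frac{\mu^*}2 .$$
By Lemma 2, the deficit is at least $\mu^*/36\ge(\mu^*)^2/648$.

The mixture therefore has deficit at least $(\mu^*)^2/(648(S+2))\ge1/\Lambda$ at every $\rho\ge1/G$. Since $1/G\le\kappa^5/N$, the proposition follows. ∎
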